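# Nonexpansive or PPAD-Complete: A Dichotomy for Constrained Actor-Critic in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many offline reinforcement learning methods, including AWAC, TD3+BC, Diffusion-QL and DiffCPS, regularize the actor toward the data while the critic evaluates unpenalized returns. We determine when the fixed point that these methods seek can be computed. Every policy class and penalty defines a backup with a sup-norm Lipschitz constant $L$. If $\gamma L\le1$, an approximate fixed point can be found in polynomial time. If $\gamma L>1$, the problem is PPAD-complete, even for a known tabular model and constant accuracy. Every bounded nonconstant convex penalty is hard at discounts near one, and advantage weighting is hard for all $\gamma\ge0.84$. In contrast, the forward KL penalty of DiffCPS has $L=1$, and we identify all smooth, strictly convex $f$-divergences with this property. Expressivity also matters. Gaussian policies, and diffusion policies of any fixed depth, give hard problems at every discount, whereas polynomially many denoising steps suffice to approach the forward KL fixed point at a geometric rate.

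## 1 Introduction

Offline reinforcement learning (offline RL) must improve on a behavior policy without moving far from it. A common recipe alternates two steps. The actor maximizes the critic's value minus a behavior penalty, and the critic evaluates the actor (Nair et al., 2020; Fujimoto & Gu, 2021; Wang et al., 2022).

He et al. (2023) argue for a particular version, DiffCPS. It replaces Gaussian policies by diffusion policies, and advantage weighted regression (AWR) by a direct treatment of the constraint on $D_{\rm KL}(\pi_b\Vert\mu)$. Their convergence theorem assumes an oracle that nearly maximizes the Lagrangian. It also uses an occupancy assumption that forces every policy to induce the behavior state distribution. These assumptions leave out the feedback between actor and critic. It has thus remained unclear whether the alternation converges, and whether the two design choices affect this.

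For general backups, nonexpansiveness is sufficient for convergence (Littman & Szepesvári, 1996), and the Boltzmann backup can have several fixed points (Asadi & Littman, 2017). Neither fact says whether a better algorithm could find a fixed point when plain iteration fails.

We answer these questions with three results.

1. **A dichotomy.** For every policy class and penalty, either the Bellman operator is nonexpansive on all MDPs, or finding its fixed points is as hard as finding Nash equilibria. No smoothness or convexity of the actor is assumed.
2. **A classification of penalties.** Reverse KL, Pearson $\chi^2$, Hellinger and squared-error penalties are hard at large discounts. Forward KL is tractable at every discount and lies on the boundary of the tractable $f$-divergences.
3. **Convergence of idealized DiffCPS.** With polynomial depth, the alternation converges up to any prescribed error without the occupancy assumption. Switching to AWR, to Gaussian policies or to a fixed depth makes the problem PPAD-complete.

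## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the sup norm, $\Delta_n$ for the probability simplex, $\langle\mu,q\rangle=\int q\,d\mu$, and $[x]=\min\{1,\max\{0,x\}\}$. Superscripts on actions index diffusion steps.

### 2.1 Constrained Actor-Critic

Consider an MDP with finite state set $\mathcal S$, discount $\gamma\in(0,1)$ and rewards $|r|\le B$. Let $\rho^{\pi_b}$ be the normalized discounted state distribution of the behavior policy $\pi_b$. A critic $V$ gives action values
$$q^V_s(a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$

An *actor* is a class of action distributions $\mu_\theta$ with a penalty $\mathrm{pen}(\theta)\in[0,\infty]$, finite for some $\theta$. The penalty includes its multiplier $\lambda$. At each state, the actor chooses $\theta$ to maximize $\langle\mu_\theta,q^V_s\rangle-\mathrm{pen}(\theta)$.

Complexity statements require a finite input. For these we take $n\ge2$ *base actions* with tabulated rewards and transitions, and let each action $a$ act as a fixed lottery $\chi(a)\in\Delta_n$ over them. Finite action sets are a special case. The same actor is used at every state.

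Let $\Omega$ be the closed convex hull of the function $u\mapsto\inf\{\mathrm{pen}(\theta):\mathbb E_{\mu_\theta}\chi=u\}$. The optimal value of the actor's problem is
$$\Phi(q)=\max_{u\in\Delta_n}\ \langle u,q\rangle-\Omega(u).\tag{1}$$
We call $u$ *$\epsilon$-optimal* if it attains this value up to $\epsilon$. Convexification amounts to letting the actor randomize $\theta$. It only adds solutions, so our lower bounds also apply without it.

**Definition 2.1.** A state $s$ is *$\epsilon$-consistent* for $V$ if $|V(s)-\langle u,q^V_s\rangle|\le\epsilon$ for some $u$ that is $\epsilon$-optimal for $q^V_s$. The critic is an *$\epsilon$-equilibrium* if every state is $\epsilon$-consistent. The problem $\mathrm{Eq}(\Omega,\gamma,B,\epsilon)$ asks for an $\epsilon$-equilibrium, given rational tables $r$ and $P$.

In particular, if a policy $\mu$ is $\epsilon$-optimal at every state against its own $Q^\mu$, then $V^\mu$ is an $\epsilon$-equilibrium.

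**Definition 2.2.** Let $\mathcal U$ be the set of $q$ for which (1) has a unique maximizer $u(q)$. It has full measure, because it is the set where the convex function $\Phi$ is differentiable. The actor's *backup* and *gain* are
$$F(q)=\langle u(q),q\rangle,\qquad L=\sup_{q\ne q'\in\mathcal U}\frac{|F(q)-F(q')|}{\|q-q'\|}\in[1,\infty].$$

### 2.2 Diffusion Policies

Let $\alpha_i=1-\beta_i\in(0,1)$. The forward chain $a^i=\sqrt{\alpha_i}\,a^{i-1}+\sqrt{\beta_i}\,Z_i$, with standard Gaussian $Z_i$ and $a^0\sim\pi_b$, has path law $\Pi$. A $T$-step diffusion policy draws $a^T\sim\mathcal N(0,I)$ and then $a^{i-1}\sim\mathcal N(m_i(a^i),\beta_iI)$. We allow all measurable means $m_i$.

Write $\Gamma_m$ for the path law of this reverse chain and $\mu_m$ for the law of $a^0$. By data processing,
$$\mathcal K(m):=D_{\rm KL}(\Pi\Vert\Gamma_m)\ \ge\ D_{\rm KL}(\pi_b\Vert\mu_m).\tag{2}$$
Up to a constant, $\mathcal K$ is the negative evidence lower bound (ELBO), which is a weighted denoising loss (Ho et al., 2020).

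### 2.3 Generalized Circuits

PPAD is the class of search problems for which finding a Nash equilibrium is complete (Daskalakis et al., 2009). A *generalized circuit* has variables in $[0,1]$, each the output of at most one gate. Cycles are allowed. At tolerance $\epsilon_0$, a gate with inputs $x,y$ has one of three forms.

- An arithmetic gate must output $\zeta$, $\zeta x$, $x$, $[x+y]$ or $[x-y]$ up to $\epsilon_0$, where $\zeta\in[0,1]$ is rational.
- A comparison gate must output $1$ if $x<y-\epsilon_0$ and $0$ if $x>y+\epsilon_0$, up to $\epsilon_0$.
- OR, AND and NOT gates treat numbers within $\epsilon_0$ of $0$ or $1$ as bits.

For a small rational constant $\epsilon_0\le1/4$, satisfying all gates is PPAD-hard (Rubinstein, 2018).

The *PCP theorem for PPAD* states that, for suitable constants $\epsilon_0,\delta_0>0$, this remains hard when a $\delta_0$ fraction of gates may fail. It was conjectured by Babichenko et al. (2016), and a proof appears in a recent preprint (OpenAI, 2026). Only Corollary 3.3 uses it.

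## 3 Methodology

We start with a bandit example (Section 3.1), then state the dichotomy (Section 3.2) and classify penalties (Section 3.3). Section 3.4 treats DiffCPS. Proofs are in Appendix A.

### 3.1 Does a better action make a better state?

Take two actions that are equally likely under $\pi_b$, with values $(0,-x)$ and $\lambda=1$. The AWR policy $\mu\propto\pi_be^{q}$ has value $-x/(1+e^x)$. Raising the second action's value from $-4$ to $-1$ *lowers* the state's value from $-0.07$ to $-0.27$, because the actor now selects the inferior action more often.

Under the forward KL penalty the value is $(\sqrt{1+x^2}-x-1)/2$, and it rises from $-0.44$ to $-0.29$.

The partial derivatives of a backup sum to one, so a single negative derivative forces $L>1$. A state can then amplify differences between the values of its successors.

### 3.2 A Dichotomy for All Actors

**Theorem 3.1.** *Fix any actor and any rational $\gamma\in(0,1)$.*

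1. *If $\gamma L\le1$, then $\mathrm{Eq}(\Omega,\gamma,B,\epsilon)$ is solvable in polynomial time for all $B,\epsilon>0$. If $\gamma L<1$, the exact equilibrium is unique and value iteration converges to it at rate $\gamma L$.*
2. *If $\gamma L>1$, there are constants $B,\epsilon>0$ for which $\mathrm{Eq}(\Omega,\gamma,B,\epsilon)$ is PPAD-complete.*

*Remark 3.2.* Part (2) is a converse to the theorem of Littman & Szepesvári (1996). Unless PPAD is solvable in polynomial time, no choice of step sizes, target networks or update delays gives an efficient method above the threshold. The proof uses only one pair of points at which $\gamma F$ expands distances. Rescaling shows that the hardness also holds for rewards in $[-1,1]$ and every sufficiently small multiplier, with $\epsilon$ proportional to the multiplier.

In practice both losses are averaged over the data. This does not make the problem easier.

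**Corollary 3.3.** *Assume the PCP theorem for PPAD, and let $\gamma L>1$. There are constants $B,\epsilon'>0$ such that, with a uniform initial distribution, it is PPAD-hard to find $(u_s)$ and $V$ with $\|V\|\le(B+1)/(1-\gamma)$ and*
$$\mathbb E_{s\sim\rho^{\pi_b}}\Big\{\big(V(s)-\langle u_s,q^V_s\rangle\big)^2+\Phi(q^V_s)-\langle u_s,q^V_s\rangle+\Omega(u_s)\Big\}\le\epsilon'.$$

### 3.3 Which Penalties Are Tractable?

By Theorem 3.1, the actors that avoid hardness at every discount are those with $L=1$. Let $p\in\Delta_n$ be a behavior policy with positive entries.

**Theorem 3.4.**

1. *If $\Omega$ is bounded and nonconstant on $\Delta_n$, then $L>1$.*
2. *Let $\Omega(u)=\lambda\sum_ap_af(u_a/p_a)$, where $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=0$. Then $L=1$ for all $n$ and $p$ if and only if*
$$f(w)=\ell(-\log w)+c\,(w-1)$$
*for a constant $c$ and a convex nondecreasing function $\ell$.*
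3. *For the AWR actor, $\Omega(u)=\lambda D_{\rm KL}(u\Vert p)$, we have $\gamma L>1$ if and only if*
$$\frac{1-p_{\min}}{p_{\min}}\cdot\frac{1+\gamma}{1-\gamma}>e^{2/\gamma}.\tag{3}$$

*Remark 3.5.* The tractable divergences are the averages $\mathbb E_{\pi_b}\,\ell(\log(\pi_b/\mu))$, and forward KL is the boundary case $\ell(t)=t$. In the family $f''(w)=w^{\alpha-2}$, the condition is $\alpha\le0$. Forward KL has $\alpha=0$, while Hellinger, reverse KL and Pearson $\chi^2$ have $\alpha=\frac12,1,2$. Inequality (3) holds for every $p$ once $\gamma\ge0.84$.

### 3.4 The Primal-Dual Method with Forward KL

We now allow any standard Borel action space and any state-dependent behavior policy. We assume that each $q^V_s$ attains its maximum. This holds for finite action sets, and for continuous models with clipped actions. The actor maximizes
$$\langle\mu,Q(s,\cdot)\rangle-\lambda D_{\rm KL}(\pi_b(\cdot|s)\Vert\mu)\tag{4}$$
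over all distributions $\mu$.

We study the DiffCPS loop with a single critic and without value normalization. At step $k$, the actor picks $\mu_k(\cdot|s)$ within $\delta$ of the maximum of (4) for $Q_k$. The critic is then updated with step size $\tau\in(0,1]$ and error $\|e_k\|\le e$:
$$Q_{k+1}=(1-\tau)Q_k+\tau\big(r+\gamma\,\mathbb E_{s'}\langle\mu_k(\cdot|s'),Q_k(s',\cdot)\rangle+e_k\big).\tag{5}$$

**Theorem 3.6.** *The backup of (4) is monotone and nonexpansive. Moreover:*

1. *For every $\lambda>0$ there is a unique equilibrium critic $V_\lambda$, with action values $Q_\lambda$. At every state, $V_\lambda\ge V^{\pi_b}$ and $V_\lambda\ge V^*-\lambda/(1-\gamma)$.*
2. *With $\zeta=\sqrt{2\lambda\delta}+\delta$, the iterates of (5) satisfy*
$$\|Q_k-Q_\lambda\|\le(1-\tau(1-\gamma))^k\|Q_0-Q_\lambda\|+\frac{e+\gamma\zeta}{1-\gamma},\qquad \|V^{\mu_k}-V_\lambda\|\le\frac{2\|Q_k-Q_\lambda\|+\zeta}{1-\gamma}.$$
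3. *Let $D(\lambda)=\mathbb E_{\rho^{\pi_b}}D_{\rm KL}(\pi_b\Vert\mu_\lambda)$, where $\mu_\lambda$ is an equilibrium policy. Fix $\kappa>0$, $\lambda_0\ge\lambda_{\min}>0$ and $0<\eta\le(1-\gamma)\lambda_{\min}^2/(2B)$. The dual iterates*
$$\lambda_{j+1}=\max\{\lambda_{\min},\ \lambda_j+\eta(D(\lambda_j)-\kappa)\}$$
*converge. Their limit satisfies $D(\lambda)\le\kappa$, with equality unless $\lambda=\lambda_{\min}$.*

Diffusion policies can meet the actor requirement without evaluating a density.

**Theorem 3.7.** *Let $M\ge1$. Suppose $\pi_b$ has a positive $C^1$ density on $\mathbb R^d$ with second moment and Fisher information at most $M$. Suppose $q$ is $M$-Lipschitz, satisfies $\|q\|\le M$, and has a maximizer of Euclidean norm at most $M$. If $\alpha_i=T^{-1/T}$ and $T\ge\mathrm{poly}(d,M,\lambda,1/\delta)$, then*
$$\sup_m\ \langle\mu_m,q\rangle-\lambda\mathcal K(m)\ \ge\ \max_\mu\ \big\{\langle\mu,q\rangle-\lambda D_{\rm KL}(\pi_b\Vert\mu)\big\}-\delta.$$

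*Remark 3.8.* By (2), every $\delta$-maximizer of the left side is $2\delta$-optimal for (4), so Theorem 3.6(2) applies to it. If actions are clipped to a box, $r$ is Lipschitz in the action, and $P$ is Lipschitz in the action in total variation, then the iterates of (5) with $Q_0=0$ and $e_k=0$ meet the conditions on $q$ with a common $M$.

## 4 Consequences

### 4.1 Removing Expressivity

Forward KL alone does not give tractability. The policy class must also be rich enough.

**Theorem 4.1.** *Let $\pi_b=\mathcal N(0,1)$ and $\lambda>0$. Let an action $a\in\mathbb R$ select the second of two base actions with probability $[a-R]$. Consider either of the following actors:*

- *Gaussian policies with free mean and variance, and penalty $\lambda D_{\rm KL}(\pi_b\Vert\mu)$;*
- *diffusion policies with any fixed depth $T$ and schedule, penalized by $\lambda$ times the denoising loss with any fixed positive weights.*

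*Then $L\to\infty$ as $R\to\infty$. Hence for every rational $\gamma\in(0,1)$ there are constants $R,B,\epsilon$ for which the equilibrium problem is PPAD-complete.*

These MDPs satisfy the conditions of Remark 3.8, so a sufficiently deep diffusion actor converges on them up to any prescribed error. In our construction $R$ grows as a tower of exponentials in $T$. The theorem rules out a universal depth, but does not show that polynomial depth is necessary.

### 4.2 Comparison of Actors

For a TD3+BC actor, take $a\in[0,1]$, $\chi(a)=(1-a,a)$ and penalty $\lambda(a-\frac12)^2$. For $|x|<\lambda$ we have $\nabla F(0,x)=(\frac12-\frac x\lambda,\frac12+\frac x\lambda)$, and elsewhere $F$ is the maximum. Thus $L=2$.

| Actor | Penalty | Equilibrium problem |
|---|---|---|
| Unrestricted (AWAC) | Reverse KL | PPAD-complete under (3), polynomial otherwise |
| Deterministic (TD3+BC example) | Squared error | PPAD-complete for $\gamma>1/2$, polynomial otherwise |
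| Gaussian | Forward KL | Hard instances for every $\gamma$ |
| Diffusion, fixed depth | Denoising loss | Hard instances for every $\gamma$ |
| Unrestricted | Forward KL | Contraction for every $\gamma$ |
| Diffusion, polynomial depth | ELBO | Geometric convergence up to a prescribed error |

## 5 Related Work

**Generalized backups.** Littman & Szepesvári (1996) proved convergence for nonexpansive backups, and part (1) of Theorem 3.1 is that standard argument. Asadi & Littman (2017) exhibited multiple Boltzmann fixed points and designed a policy whose value is a prescribed nonexpansion. Charging the penalty to the critic also gives a contraction (Geist et al., 2019), but changes the fixed point. Wu et al. (2019) compare the two placements empirically.

**Forward KL actors.** The form of the maximizer of (4) is known (Belousov & Peters, 2018; Grill et al., 2020). To our knowledge, the nonexpansiveness of its unpenalized value and the classification in Theorem 3.4(2) are new.

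**Hardness of equilibria.** PPAD-hardness is known for stationary equilibria of Markov games (Daskalakis et al., 2023). Our problem has only one agent. The closest phase transition is that of Anagnostides et al. (2026) for performative prediction, where the reduction chooses the loss and the distribution map. In Theorem 3.1 the nonlinearity is arbitrary and fixed in advance, and the reduction controls only rewards and transitions. Simulating circuit gates and averaging over unreliable comparisons go back to Daskalakis et al. (2009).

**Diffusion models in RL.** The actor studied here comes from Wang et al. (2022) and He et al. (2023). Our discretization bound (9) is an elementary version of the Fisher information bounds of Conforti et al. (2023).

## 6 Conclusion

The product $\gamma L$ decides whether an actor-regularized method has an efficiently computable fixed point. Forward KL with a sufficiently expressive policy class is tractable at every discount, which gives a computational justification for both design choices in DiffCPS.

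The lower bounds are worst-case and concern a fixed multiplier. The upper bounds assume accurate actor steps, ELBO weights and uniformly small critic error, and they do not analyze neural network training or estimation from finite data. Finally, the equilibrium need not maximize return over the averaged KL ball. Its performance guarantee is Theorem 3.6(1).

## Appendix A: Proofs

### A.1 Theorem 3.1

Let $F_\epsilon(q)$ be the set of numbers within $\epsilon$ of $\langle u,q\rangle$ for some $\epsilon$-optimal $u$. Its elements are bounded by $\|q\|+\epsilon$ in absolute value, and $F_\epsilon(q+c\mathbf 1)=F_\epsilon(q)+c$. Compactness of $\Delta_n$ and lower semicontinuity of $\Omega$ give
$$q_j\to q\in\mathcal U,\quad\epsilon_j\to0,\quad y_j\in F_{\epsilon_j}(q_j)\quad\Longrightarrow\quad y_j\to F(q).\tag{6}$$
Put $X=(B+1)/(1-\gamma)$ and assume $\epsilon\le1$. Every $\epsilon$-equilibrium satisfies $\|V\|\le B+\gamma\|V\|+1$, so $\|V\|\le X$.

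**Part (1).** When $L<\infty$, $F$ extends to an $L$-Lipschitz function on $\mathbb R^n$. The maximizers in (1) form $\partial\Phi(q)$, which is the convex hull of limits of gradients (Rockafellar, 1970, Theorem 25.6). Hence every maximizer has $\langle u,q\rangle=F(q)$.

Equilibria are therefore the fixed points of the $\gamma L$-Lipschitz map $\mathcal TV(s)=F(q^V_s)$, which preserves $[-X,X]^{\mathcal S}$. This proves the claims for $\gamma L<1$.

For $\gamma L\le1$, iterate the contraction $(1-\eta)\mathcal T$ with $\eta=\epsilon/(4X)$. Its fixed point has $\|V-\mathcal TV\|\le\epsilon/4$. After $O(\eta^{-1}\log\eta^{-1})$ sweeps, each accurate to $\eta\epsilon/8$, we are within $\epsilon/4$ of that point and so have an $\epsilon$-equilibrium. At this fixed accuracy, $F$ can be stored as a finite table.

**Membership in PPAD.** Choose a maximizer at each point of a grid of mesh at most $\epsilon/4$ in $[-X,X]^n$, and let $G$ be their multilinear interpolation. The maximizers used at $q$ are $\epsilon/2$-optimal for $q$. By concavity, so is $G(q)$.

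Round the grid values within $\Delta_n$ to obtain a rational $\hat G$ with $\|\hat G-G\|_1\le\epsilon/(2X)$. The map $V\mapsto(\langle\hat G(q^V_s),q^V_s\rangle)_s$ sends $[-X,X]^{\mathcal S}$ to itself, is computable in polynomial time, and has a constant Lipschitz bound. Finding a point that it moves by at most $\epsilon/2$ is in PPAD (Etessami & Yannakakis, 2010). Any such point is an $\epsilon$-equilibrium.

**Hardness.** We build an amplifier, then a threshold, then arbitrary circuit gates.

*Step 1: a bistable scalar map.* Choose $q,q'\in\mathcal U$ with
$$\gamma\,(F(q')-F(q))>b:=\|q'-q\|.$$
By Fubini's theorem and (6), after a small common translation we may also assume that almost every point of the line through $q$ and $q'$ lies in $\mathcal U$. Let $v=(q'-q)/b$ and define
$$\psi(x)=\frac1b\int_0^bF\big(q+(t+\gamma x)v\big)\,dt,\qquad g(x)=\frac{\psi(x)-\psi(-x)}2.$$
The function $g$ is odd and locally Lipschitz. By (6), $g'(0)=\gamma(F(q')-F(q))/b>1$. Also $|g(x)|\le\max\{\|q\|,\|q'\|\}+\gamma|x|$. So $g$ has a smallest positive fixed point $x_*$, and $g(x)>x$ on $(0,x_*)$.

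Choose a rational $\omega\in(0,1)$ so small that $h(x)=(1-\omega)x+\omega g(x)$ is nondecreasing on $I=[-x_*,x_*]$. Then $h$ maps $I$ into itself, and every orbit in $(0,x_*)$ increases to $x_*$. By monotonicity and oddness,
$$h^k(x)\to x_*\operatorname{sign}x\quad\text{uniformly on }I\setminus(-\eta,\eta),\ \text{for every }\eta>0.\tag{7}$$
Fix an integer $B\ge1+\max\{\|q\|,\|q'\|,x_*\}$. Each gadget guarantee below assumes only that $\|V\|\le X$ and that the gadget's own states are $\epsilon$-consistent.

*Step 2: wires and amplifiers.* A *wire* is a pair $(\sigma^+,\sigma^-)$ of distributions on states. Its *value* is $x=\frac12\langle\sigma^+-\sigma^-,V\rangle\in[-X,X]$.

Swapping the pair negates the value, and mixing wires takes convex combinations of values. Placing both distributions on a new absorbing state gives a zero wire. Two new states with constant rewards $\pm c$ and a common successor give a wire with value within $\epsilon$ of $c$.

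Given an input wire and an integer $N$, add states $s_j^\pm$ for $j=1,\dots,N$. Both $s_j^+$ and $s_j^-$ have a rational reward vector $r_j$ within $1/N$ of $q+(jb/N)v$. Take a rational $\hat v\in[-1,1]^n$ within $1/N$ of $v$. Base action $a$ at $s_j^\pm$ has next-state distribution
$$\tfrac12(1\pm\hat v_a)\,\sigma^++\tfrac12(1\mp\hat v_a)\,\sigma^-.$$
With $c=\frac12\langle\sigma^++\sigma^-,V\rangle$, consistency gives
$$V(s_j^\pm)-\gamma c\in F_\epsilon(r_j\pm\gamma x\hat v).$$
The output wire consists of the uniform distributions on $\{s_j^+\}$ and $\{s_j^-\}$. The term $\gamma c$ cancels from its value.

We claim that this value tends to $g(x)$ as $N\to\infty$, uniformly over $\epsilon\le1/N$ and all admissible $V$. It suffices to consider sequences along which the input values converge, say to $x$. By (6), the step functions $t\mapsto V(s^\pm_{\lceil Nt/b\rceil})-\gamma c$ converge almost everywhere on $(0,b]$ to $F(q+(t\pm\gamma x)v)$. They are uniformly bounded, so their averages converge to $\psi(\pm x)$. This proves the claim.

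Mixing the input and output wires with weights $1-\omega$ and $\omega$ therefore computes $h$ to any accuracy.

*Step 3: thresholds.* For every $\eta>0$ there is a gadget whose output value $y$ satisfies
$$|y|\le(1+\eta)x_*,\qquad |y-x_*\operatorname{sign}x|\le\eta x_*\quad\text{if }|x|\ge\eta.$$
Mix the input with a zero wire to scale it by a positive rational factor at most $x_*/X$. The scaled value lies in $I$. Now apply $k$ copies of the gadget for $h$.

The resulting wire contains the scaled input with weight $(1-\omega)^k$, and is otherwise supported on new states. Replace that component by a zero wire, which changes the value by at most $(1-\omega)^kx_*$. Choose $k$ large, using (7). Then make the amplifiers accurate enough, which is possible because $h$ is Lipschitz on $[-X,X]$.

The output wire is a fixed pair of distributions on the gadget's own states. It does not depend on the input wire.

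*Step 4: clipped affine gates.* Define the *reading* of a wire with value $x$ as $\xi=(1+x/x_*)/2$. Let $A=c_0+c_1\xi_1+c_2\xi_2$, where the $c_i$ are rational and bounded in absolute value by an integer $C\ge1$. For $j=1,\dots,J$,
$$x_*\Big(A-\frac jJ\Big)=\frac{c_1}2x_1+\frac{c_2}2x_2+\Big(c_0+\frac{c_1+c_2}2-\frac jJ\Big)x_*.$$
The absolute values of these three coefficients sum to at most $4C$. Hence this quantity, divided by $4C$, is realized to any accuracy by mixing signed input wires, a signed constant wire and a zero wire.

Feed each of these $J$ wires into a threshold with small enough tolerance, and mix the outputs uniformly. All thresholds but at most one have reading within $1/J$ of $\mathbf 1\{A>j/J\}$. The remaining one is within $1+1/J$. The average of these indicators is within $1/J$ of $[A]$. So the output reading is within $3/J$ of $[A]$.

*Step 5: circuits.* Each gate constraint in Section 2.3, with output $z$, follows from a relation $|z-[c_0+c_1x+c_2y]|\le\epsilon_0$ whose coefficients are bounded by a constant $C$. This is immediate for arithmetic gates. For comparison, OR, AND and NOT, use respectively
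$$\tfrac12+(y-x)/\epsilon_0,\qquad4(x+y)-2,\qquad4(x+y)-5,\qquad\tfrac32-2x.$$
For each gate, first apply Step 4 with $A=\xi$ to each input, with accuracy $\epsilon_0/(8C)$. Then apply Step 4 with the gate's coefficients and accuracy $\epsilon_0/4$. Represent each variable by its gate's output wire, or by a zero wire if it has no gate. Output wires do not depend on input wires, so the transitions are well defined even when the circuit has cycles.

Assign to each variable its clipped reading. A gate whose states are all $\epsilon$-consistent then satisfies its relation within $\epsilon_0/2$. Decoding with a fixed rational approximation of $x_*$ keeps the error below $\epsilon_0$.

The number of states per gate and the required $\epsilon$ are constants. Every $\epsilon$-equilibrium therefore yields a solution of the circuit in polynomial time. ∎

### A.2 Corollary 3.3

Use the same reduction. With a uniform initial distribution, $\rho^{\pi_b}(s)\ge(1-\gamma)/|\mathcal S|$. A state that is not $\epsilon$-consistent has loss at least $\epsilon^2$, so there are at most $\epsilon'|\mathcal S|/((1-\gamma)\epsilon^2)$ such states.

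Each of them spoils only the gate it belongs to, and $|\mathcal S|$ is at most a constant times the number of gates. For small enough $\epsilon'$, at most a $\delta_0$ fraction of the gates fail. ∎

### A.3 Theorem 3.4

A function that commutes with adding constants is nonexpansive if and only if it is monotone (Crandall & Tartar, 1980). We apply this to $F$.

**(1)** Suppose $L=1$. If $F(q)=\max_aq_a$ everywhere, then $\Phi$ and the maximum have the same gradient almost everywhere. They then differ by a constant, so $\Omega$ is constant, which is excluded.

Hence some $q$ has $\max_aq_a=0$ and $F(q)<0$. For $t\ge1$ we have $tq\le q$, and therefore
$$\frac{d}{dt}\Phi(tq)=\frac{F(tq)}t\le\frac{F(q)}t.$$
Thus $\Phi(tq)\to-\infty$. But playing a best action gives $\Phi(tq)\ge-\sup\Omega$, a contradiction.

**(2)** By scaling, take $\lambda=1$. We first show that the stated form of $f$ is equivalent to
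$$wf''(w)+f'(w)\ge f'(\infty)\quad\text{for all }w>0.\tag{8}$$
Define $\ell$ by $f(w)=\ell(-\log w)+c(w-1)$. At $t=-\log w$ we have $\ell'(t)=w(c-f'(w))$ and $\ell''(t)=w(wf''(w)+f'(w)-c)$. Under (8), $f'(\infty)$ is finite and $c=f'(\infty)$ works. Conversely, if $\ell$ is convex and nondecreasing, then $\ell'$ is bounded on $(-\infty,0]$. So $c=f'(\infty)$ and (8) holds.

Condition (8) says that $w(f'(w)-f'(\infty))$ is nondecreasing, which forces $f'(0+)=-\infty$. If instead $f'(0+)$ is finite, then (8) fails and part (1) gives $L>1$. We may therefore assume $f'(0+)=-\infty$.

The maximizer is then interior. With $w_a=u_a/p_a$, it solves $q_a-\nu=f'(w_a)$ for a multiplier $\nu$. Every positive $w$ with $\sum_ap_aw_a=1$ arises from some $q$. Put $k_a=p_a/f''(w_a)$. Implicit differentiation gives
$$\partial_aF=k_a\big(w_af''(w_a)+f'(w_a)-\bar f\big),\qquad\bar f=\frac{\sum_bk_bf'(w_b)}{\sum_bk_b}.$$
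Under (8) this is nonnegative, so $L=1$.

If (8) fails, choose $w_3$ and $w_1>1$ with $w_3f''(w_3)+f'(w_3)<f'(w_1)$. Since $\log(-f')\to\infty$ at $0$, there is a sequence $w_2\to0$ along which $f''(w_2)/|f'(w_2)|\to\infty$.

Use two actions with $p_1w_1+p_2w_2=1$. Along this sequence $p_1\to1/w_1$, $k_2\to0$ and $k_2f'(w_2)\to0$, so $\bar f\to f'(w_1)$. Fix a late term of the sequence. Add a third action with ratio $w_3$ and small probability $p_3$, adjusting $p_1,p_2$ continuously to keep both normalizations. Then $\partial_3F<0$, so $L>1$.

**(3)** Take $\lambda=1$ and shift $q$ so that $q=\log(u/p)$. The derivatives $\partial_aF=u_a(1+q_a-F)$ sum to one, so $\|\nabla F\|_1=\max_A(1-2\sum_{a\in A}\partial_aF)$.

For a nonempty proper subset $A$, let $y=u(A)$, and let $\bar q_A$ be the conditional mean of $q$ on $A$ under $u$. Then
$$-\sum_{a\in A}\partial_aF=y(1-y)(\bar q_{A^c}-\bar q_A)-y.$$
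The log-sum inequality gives $\bar q_A\ge\log\frac y{1-p_{\min}}$, and a termwise bound gives $\bar q_{A^c}\le\log\frac{1-y}{p_{\min}}$. Both are equalities when $A^c$ is a single rarest action and $u\propto p$ on $A$.

Substitute $1-2y=\tanh z$ and $k=\frac12\log\frac{1-p_{\min}}{p_{\min}}$ to get
$$L=\sup_z\ \big\{\tanh z+(z+k)\operatorname{sech}^2z\big\}.$$
This function tends to $\pm1$ at $\pm\infty$. Its critical points satisfy $z+k=\coth z$, and its value there is $\coth z$. So $L=\coth z_+$, where $z_+$ is the unique positive root. Finally, $\gamma L>1$ is equivalent to $\operatorname{artanh}\gamma+k>1/\gamma$, which is (3). ∎

### A.4 Theorem 3.6

Fix a state, write $\pi=\pi_b(\cdot|s)$, and let $q$ be bounded and measurable. Define
$$\nu=\nu(q)=\inf\Big\{x>\sup q:\ \int\frac{\lambda}{x-q}\,d\pi\le1\Big\}.$$
Then $\sup q\le\nu\le\sup q+\lambda$. The measure $\lambda\pi/(\nu-q)$ has mass at most one by monotone convergence. If $\nu>\sup q$, it has mass exactly one by continuity. In particular $\log(\nu-q)$ is $\pi$-integrable, and we may put
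$$\Phi=\nu-\lambda-\lambda\int\log\frac{\nu-q}\lambda\,d\pi.$$

Let $\mu$ have finite penalty, and set $y=\langle\mu,\nu-q\rangle/\lambda>0$. The Donsker–Varadhan inequality gives $D_{\rm KL}(\pi\Vert\mu)\ge\int\log\frac{\nu-q}\lambda\,d\pi-\log y$. Since $\langle\mu,q\rangle=\nu-\lambda y$,
$$\langle\mu,q\rangle-\lambda D_{\rm KL}(\pi\Vert\mu)\le\Phi-\lambda(y-1-\log y).$$
The value $\Phi$ is attained by the policy $\mu^*$ that equals $\lambda\pi/(\nu-q)$ plus any missing mass at a maximizer of $q$. If $q$ has no maximizer, near-maximizers approach $\Phi$. So $\Phi$ is the optimal value of (4).

Every $\delta$-optimal $\mu$ therefore has $y-1-\log y\le\delta/\lambda$. This implies $|y-1|\le\sqrt{2\delta/\lambda}+\delta/\lambda$. (For $y\le1$ use $y-1-\log y\ge(y-1)^2/2$. For $y\ge1$ use $e^x\ge1+x+x^2/2$ at $x=\sqrt{2\delta/\lambda}$.) Hence
$$|\langle\mu,q\rangle-F(q)|\le\zeta,\qquad\text{where } F(q)=\nu(q)-\lambda.$$
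By its definition, $\nu$ is monotone in $q$ and commutes with adding constants. So $F$ is monotone and nonexpansive.

**(1)** The operator $Q\mapsto r+\gamma PF(Q)$ is a $\gamma$-contraction, which gives existence and uniqueness. We also have $F(q)\ge\Phi\ge\langle\pi,q\rangle$ and $F(q)\ge\sup q-\lambda$. In terms of the usual Bellman operators, $V_\lambda\ge\mathcal T^{\pi_b}V_\lambda$ and $V_\lambda\ge\mathcal T^*V_\lambda-\lambda$. Iterating gives both bounds.

**(2)** Subtracting the fixed point equation from (5) gives
$$\|Q_{k+1}-Q_\lambda\|\le(1-\tau(1-\gamma))\|Q_k-Q_\lambda\|+\tau(e+\gamma\zeta),$$
which yields the first bound. At each state, $|\langle\mu_k,Q_\lambda\rangle-V_\lambda|\le2\|Q_k-Q_\lambda\|+\zeta$. The left side is the Bellman residual of $V_\lambda$ under $\mu_k$, and the second bound follows.

**(3)** Let $F_1,\Phi_1$ denote the backup and optimal value at multiplier one. Both are nonexpansive and vanish at $0$. The divergence of any equilibrium policy at $s$ equals $(F_1-\Phi_1)(Q_\lambda(s,\cdot)/\lambda)$.

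Moreover, $Q_\lambda/\lambda$ is the equilibrium for rewards $r/\lambda$ and multiplier one. By contraction, it is $(1-\gamma)^{-1}$-Lipschitz in these rewards. Therefore
$$|D(\lambda)-D(\lambda')|\le\frac{2B}{1-\gamma}\Big|\frac1\lambda-\frac1{\lambda'}\Big|,\qquad D(\lambda)\le\frac{2B}{(1-\gamma)\lambda}.$$
For the stated $\eta$, the update map is continuous and nondecreasing on $[\lambda_{\min},\infty)$. It lies below the identity for large $\lambda$. Its orbits are thus monotone and bounded, so they converge to fixed points. A fixed point has $D(\lambda)\le\kappa$, with equality if $\lambda>\lambda_{\min}$. ∎

### A.5 Theorem 3.7

We keep the notation of A.4 and assume $\delta\le1$.

*Step 1: a regular near-optimal policy.* Let $t=\delta/4$, $w=\lambda/(\nu+t-q)$ and $\sigma=t/(M\sqrt d)$. With $a^*$ the given maximizer of $q$, define
$$\tilde\mu=w\pi+\big(1-\langle\pi,w\rangle\big)\,\mathcal N(a^*,\sigma^2I).$$
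Since $w\pi\le\mu^*$ and the Gaussian has mean value at least $\max q-t$, we get $\langle\tilde\mu,q\rangle\ge F(q)-t$. Also
$$D_{\rm KL}(\pi\Vert\tilde\mu)\le-\int\log w\,d\pi\le\int\log\frac{\nu-q}\lambda\,d\pi+\frac t\lambda,$$
using $\log(1+x)\le x$ and $\int(\nu-q)^{-1}d\pi\le1/\lambda$. So $\tilde\mu$ has objective at least $\Phi-2t$.

We have $\pi\le C\tilde\mu$ with $C=(2M+\lambda+t)/\lambda$. Since $w\le\lambda/t$ and $|\nabla\log w|\le M/t$, convexity of Fisher information bounds the Fisher information $I_0$ and second moment $M_0$ of $\tilde\mu$:
$$I_0\le\frac{2\lambda}t\Big(M+\frac{M^2}{t^2}\Big)+\frac d{\sigma^2},\qquad M_0\le\frac{\lambda M}t+M^2+d\sigma^2.$$

*Step 2: discretization.* Run the forward chain from $\tilde\mu$, with path law $\tilde\Pi$, and take $m_i=\mathbb E_{\tilde\Pi}(a^{i-1}\mid a^i)$. Let $H_i$ and $I_i$ be the entropy and Fisher information of $a^i$. Put $b=\beta_i/\alpha_i=T^{1/T}-1$.

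Tweedie's formula gives $\mathbb E|a^{i-1}-m_i|^2=b(d-\beta_iI_i)$. Write $\Delta=D_{\rm KL}(\tilde\Pi\Vert\Gamma_m)$, and let $\Delta_T$ be the divergence of the law of $a^T$ from $\mathcal N(0,I)$. Expanding the two path densities gives
$$\Delta=\Delta_T+H_T-H_0+\frac b2\sum_{i=1}^T(d-I_i).$$
De Bruijn's identity and the decrease of Fisher information under convolution give $H_i-H_{i-1}\le\frac b2I_{i-1}-\frac d2\log(1+b)$. Since $\prod_i\alpha_i=1/T$, convexity of KL gives $\Delta_T\le(M_0+d)/(2T)$ for $T\ge2$. The Fisher terms telescope, and we obtain
$$\Delta\le\frac{M_0+d}{2T}+\frac{bI_0}2+\frac{Tdb^2}4=O\Big(\frac{(M_0+I_0+d)\log^2T}T\Big).\tag{9}$$

*Step 3: change of measure.* The laws $\Pi$ and $\tilde\Pi$ share their forward kernels, and $\Pi\le C\tilde\Pi$. The expected negative part of a log-likelihood ratio is at most the total variation distance. With Pinsker's inequality,
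$$\mathcal K(m)=D_{\rm KL}(\pi\Vert\tilde\mu)+\mathbb E_\Pi\log\frac{d\tilde\Pi}{d\Gamma_m}\le D_{\rm KL}(\pi\Vert\tilde\mu)+C\big(\Delta+\sqrt{\Delta/2}\big).$$
Also $\langle\mu_m,q\rangle\ge\langle\tilde\mu,q\rangle-2M\sqrt{\Delta/2}$. The diffusion objective is therefore at least
$$\Phi-2t-(4M+\lambda+t)\big(\Delta+\sqrt{\Delta/2}\big).$$
By (9), polynomially large $T$ makes this at least $\Phi-\delta$. ∎

### A.6 Theorem 4.1

Let $u=\mathbb E_\mu\big([a-R]\big)$ be the probability of the second base action, and shift the penalty to have minimum zero. All limits are as $R\to\infty$. For each actor we find $c_R\to\infty$ with two properties:

- **(a)** Some policies have $u\to1$ and penalty at most $(1+o(1))c_R$.
- **(b)** Any policies with penalty $O(c_R)$ have penalty at least $(u-o(1))c_R$.

These properties suffice. They imply that the convex functions $t\mapsto\Phi(0,tc_R)/c_R$ converge to $\max\{t-1,0\}$ for $t>0$. Their derivatives, which equal the optimal $u$, therefore converge to $\mathbf 1\{t>1\}$ locally uniformly away from $t=1$.

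For small $\eta>0$, choose points of differentiability $t_-\in[1-2\eta,1-\eta]$ and $t_+\in[1+\eta,1+2\eta]$. Then $F(0,t_+c_R)-F(0,t_-c_R)\ge(1-o(1))c_R$, so $\liminf L\ge1/(4\eta)$. Since $\eta$ is arbitrary, $L\to\infty$.

**Gaussian policies.** The penalty of $\mathcal N(m,\sigma^2)$ is $\lambda\big(\log\sigma+\frac{1+m^2}{2\sigma^2}-\frac12\big)$. Take $c_R=\lambda\log R$. The choice $\sigma=R$, $m=R(\log R)^{1/4}$ proves (a).

The penalty is at least $\lambda(\log\max\{\sigma,|m|\}-\frac12)$. If $\max\{\sigma,|m|\}\le R/\log R$, then $u=o(1)$. Otherwise the penalty is at least $(1-o(1))c_R$. This proves (b).

**Diffusion policies.** Every forward marginal has the standard normal density $\varphi$. Write $m_i(x)=\sqrt{\alpha_i}\,x+e_i(x)$. By orthogonality of conditional expectation, the shifted penalty is $\sum_iw_i\int e_i^2\varphi$ for fixed weights $w_i>0$. Define
$$R_0=R,\qquad R_i=2\sqrt{\log R_{i-1}},\qquad c_R=w_TR_{T-1}^2,$$
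and fix $\eta\in(0,1/4)$.

For (a), take $e_T\equiv(1+2\eta)R_{T-1}$, and for $i<T$ take
$$e_i(x)=(1+2\eta)R_{i-1}\,\mathbf 1\{x\ge(1+\eta)R_i\}.$$
By backward induction, $a^i\ge(1+\eta)R_i$ with probability tending to one for every $i<T$. Hence $u\to1$. Step $T$ costs $(1+2\eta)^2c_R$, and step $i<T$ costs $O(R_{i-1}^{2-2(1+\eta)^2})=o(1)$. Letting $\eta\to0$ slowly proves (a).

For (b), consider the events $E_i=\{|a^i|\ge(1-\eta)R_i\}$ under the reverse chain, and note that $u\le\Pr(E_0)$. Let $1\le i<T$. The density of $a^i$ is at most $(2\pi\beta_{i+1})^{-1/2}$. For $|x|<(1-\eta)R_i$ we have $\varphi(x)\ge(2\pi)^{-1/2}R_{i-1}^{-2(1-\eta)^2}$. Thus
$$\mathbb E\big(e_i(a^i)^2\,\mathbf 1_{E_i^c}\big)=O\big(c_RR_{i-1}^{2(1-\eta)^2}\big)=o(R_{i-1}^2),$$
because $c_R=O(R_i^2)=O(\log R_{i-1})$.

On $E_{i-1}\setminus E_i$ we have $|e_i(a^i)|\ge R_{i-1}/2$, except on a noise event of probability $o(1)$. Markov's inequality gives $\Pr(E_{i-1}\setminus E_i)=o(1)$. Summing over $i$ yields $\Pr(E_{T-1})\ge u-o(1)$.

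On $E_{T-1}$ we have $|e_T(a^T)|\ge(1-2\eta)R_{T-1}$, again except with probability $o(1)$. Since $a^T$ has density exactly $\varphi$, step $T$ alone costs at least $(1-2\eta)^2(u-o(1))c_R$. Letting $\eta\to0$ proves (b).

PPAD-completeness now follows from Theorem 3.1(2). ∎
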